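# How sparse is a square-lattice GKP state? Sharp limits for sparse Wigner-function learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wigner functions of states with few Fock or coherent-state components can be learned from few phase-space points. We determine how far this approach extends to Gottesman–Kitaev–Preskill (GKP) states. We consider a square-lattice GKP qubit state with mean photon number about $d/2$, a fixed fidelity $F\in(0,1)$, and the limit $d\to\infty$. The number of Fock components needed to reach fidelity $F$ is

$$\frac{d}{\sqrt{\log d}}\exp\Big[\big(\Phi^{-1}(F)+o(1)\big)\sqrt{\log\log d}\Big],$$

where $\Phi$ is the standard normal distribution function. The state therefore concentrates on a vanishing fraction of its Fock levels, but sparsity cannot save any power of $d$. The proof identifies the photon-number probabilities, up to an envelope, with central values of Hecke $L$-functions, and uses no unproved hypothesis. In contrast, $\Theta(d)$ coherent states are needed, even if they may lie arbitrarily close together. Finally, after one unknown number-dependent phase gate, the displayed expression is also the optimal number of copies for learning the state. Reconstructing its Wigner function then takes at least $d^{1-o(1)}$ points when each point receives polynomially many shots.

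## I. Introduction

A bosonic mode coupled to a qubit is usually characterized by measuring its Wigner function point by point. For an unstructured state of effective dimension $d$, this takes order $d^2$ points. Tang *et al.* [1] showed that sparsity helps. If the state is built from $s$ Fock states, or from $s$ well-separated coherent states, then $\tilde O(s^4\log d)$ points suffice to predict its Wigner function to fixed mean-square error.

GKP states [2] are the main example left outside these guarantees. Ref. [1] describes them, without proof, as sparse in neither basis. It treats them with a neural network, whose data requirement is fitted numerically as $d^{0.76}$. Exact sparsity clearly fails. However, learning needs only a sparse approximation, and the sublinear exponent could be a sign that one exists. This leads to a concrete question: *How many Fock or coherent states does it take to approximate a GKP state?*

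The Fock coefficients of GKP states have been computed and compared with a thermal distribution [3], which would spread its weight over $\Theta(d)$ levels. General lower bounds on the number of coherent states appeared only recently [4]. To our knowledge, neither count has been determined for GKP states.

Here we answer the question for the square lattice, at fixed fidelity and large $d$. The thermal picture is correct only on average. Almost all of the weight sits on $d/(\log d)^{1/2+o(1)}$ levels, selected by the arithmetic of the Gaussian integers, and this count is optimal (Theorem 1). Coherent states allow no such saving. This follows from an inequality that holds for every single-mode pure state and needs no separation assumption (Theorem 2).

We then turn the Fock count into measurement bounds. Ref. [1] benchmarks its network on GKP states and on circuits with selective number-dependent arbitrary phase (SNAP) gates. We show that one unknown SNAP gate applied to a GKP state rules out every exponent below one. This holds for fixed points with exact data, and for adaptive points with polynomially many shots each (Theorem 3).

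Sec. II fixes notation and Sec. III explains the mechanism. Sec. IV states the results, and Secs. V and VI discuss them. The Appendix contains related work and all proofs.

## II. GKP states and their Wigner functions

The Wigner function is $W_\rho(\alpha)=\frac2\pi\operatorname{tr}[\rho D(\alpha)(-1)^{\hat n}D(-\alpha)]$. One displaced-parity shot returns one bit, and $\operatorname{tr}(AB)=\pi\int W_AW_B\,d^2\alpha$.

The ideal codewords are the position combs $|\bar k\rangle=\sum_{j\in\mathbb Z}|x=(2j+k)\sqrt\pi\rangle$, for $k=0,1$. Fix any unit vector $(\gamma_0,\gamma_1)\in\mathbb C^2$. We study the normalized state and its photon-number distribution,

$$|\psi_d\rangle\propto e^{-\hat n/d}\big(\gamma_0|\bar0\rangle+\gamma_1|\bar1\rangle\big),\qquad P(n)=|\langle n|\psi_d\rangle|^2. \tag{1}$$

The mean photon number is asymptotic to $d/2$, and a cutoff that retains a fixed fraction of the norm has order $d$. This standard model agrees asymptotically with the untruncated Gaussian-peak model of Ref. [1], with peak width $\sigma=d^{-1/2}$ [5].

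We use approximate versions of the two notions of sparsity in Ref. [1]:

- $s_F^{\rm Fock}$ is the least $s$ such that some density matrix $\rho$ with at most $s^2$ nonzero Fock entries has $\langle\psi_d|\rho|\psi_d\rangle\ge F$.
- $s_F^{\rm coh}$ is the least $s$ such that some normalized superposition $\phi$ of $s$ coherent states has $|\langle\phi|\psi_d\rangle|^2\ge F$.

Logarithms are natural and limits refer to $d\to\infty$. We write

$$\ell=\log\log d,\qquad S(x)=d\,e^{-\ell/2+x\sqrt\ell}.$$

For fixed $x$, we have $S(x)=d/(\log d)^{1/2+o(1)}$.

## III. An overview of the argument

The Fourier transform of $P$ is the overlap of $\psi_d$ with a rotated copy of itself. When a square lattice is rotated by an angle of a Pythagorean triangle, it shares a sublattice with the original. For a primitive triangle with hypotenuse $h$, the corresponding overlap has modulus close to $h^{-1/2}$.

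These rotations have one generator for each prime $p\equiv1\pmod4$, and each generator assigns a phase to level $n$. When $n$ is drawn uniformly, the phases behave like independent uniform variables. When $n$ is drawn from $P$, they remain independent but acquire a bias $p^{-1/2}$. Each prime contributes relative entropy about $1/p$, and these contributions sum to $\ell/2$. This is the source of the factor $\sqrt{\log d}$.

The harder step is to exclude any further concentration. For this we bound the second moment of $P(n)$ on a set of levels that carries a prescribed share of the weight.

## IV. Sparsity and learning of GKP states

### A. Sparse Fock support

**Theorem 1.** *For the state (1) and every fixed $x\in\mathbb R$, the set $H_x=\{n:P(n)>1/S(x)\}$ satisfies*

$$P(H_x)\longrightarrow\Phi(x). \tag{2}$$

*Consequently, for every fixed $F\in(0,1)$,*

$$s_F^{\rm Fock}=S\big(\Phi^{-1}(F)+o(1)\big).$$

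*The lower bound holds even if the sparsity of $\rho$ is relaxed to $\sum_{m,n}|\rho_{mn}|\le s$.*

The proof is in Appendix B. Equation (2) is a central limit theorem for $\log P(n)$ when $n$ is drawn from $P$. The last sentence covers the $\ell_1$ constraint used by the Lasso estimator of Ref. [1].

### B. Sparse coherent-state support

Nearby coherent states can cancel almost perfectly, so the coefficients of a normalized superposition can be arbitrarily large. Ref. [1] excludes this by a separation assumption. The next theorem, proved in Appendix C, needs none.

**Theorem 2.** *Let $\psi$ be any single-mode pure state, and let $\phi$ be any normalized superposition of $s$ coherent states. Then*

$$|\langle\phi|\psi\rangle|^2\le4s\,\sup_\alpha|\langle\alpha|\psi\rangle|^2. \tag{3}$$

*For the state (1) and fixed $F\in(0,1)$, we have $s_F^{\rm coh}=\Theta(d)$.*

Thus $s_F^{\rm Fock}/s_F^{\rm coh}\to0$. Although a GKP state looks like a lattice of localized peaks, its Fock description is asymptotically the shorter one.

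### C. Measurement complexity after a SNAP gate

Let $\mathcal C_d$ be the family of states $\sum_ne^{i\theta_n}|n\rangle\langle n|\psi_d\rangle$. The learner knows $\psi_d$ but not the phases $\theta_n$.

**Theorem 3.** *Fix $F\in(0,1)$.*

*(i) Allow arbitrary joint measurements. The least number of copies needed to learn every state in $\mathcal C_d$ with expected fidelity at least $F$ is $S(\Phi^{-1}(F)+o(1))$.*

*(ii) Fix $x<0$. For any $\mathcal N\le S(x)$ phase-space points, there are two states in $\mathcal C_d$ with overlap $o(1)$ whose Wigner functions agree exactly at all of these points.*

*(iii) Suppose a protocol chooses $\mathcal N$ points adaptively and records the average of $M$ parity shots at each. It outputs a real function $\widehat W$ with $\pi\int\widehat W^2d^2\alpha\le1$. If, for every target in $\mathcal C_d$, it achieves $\pi\int\widehat WW\,d^2\alpha\ge F$ with probability at least $2/3$, then*

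$$\mathcal N\log(M+1)\ge d/(\log d)^{1/2+o(1)}.$$

The proof is in Appendix D. The overlap in (iii) is the figure of merit in the simulations of Ref. [1]. The normalization holds for every physical state, and it prevents inflating the overlap by rescaling $\widehat W$.

## V. Discussions

With the best possible approximants, the bounds of Ref. [1], which are quartic in $s$, become $d^{4-o(1)}$ for GKP states. Even a bound linear in $s$ would give $d^{1-o(1)}$.

Theorem 3 does not contradict the fitted exponent $0.76$, which concerns a few-parameter family at moderate $d$. It shows that this exponent cannot hold asymptotically once the Fock phases are unknown, whichever reconstruction algorithm is used.

The saving in Theorem 1 is a statement about scaling. For $F$ near one, the term $\Phi^{-1}(F)\sqrt\ell$ exceeds $\ell/2$ at every experimentally accessible $d$. We therefore claim no practical reduction in measurement cost.

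## VI. Conclusions

For square-lattice GKP qubit states at fixed fidelity, we have determined the Fock sparsity to second order in the exponent and the coherent-state sparsity up to constants. The Fock sparsity also gives the copy complexity of learning the state after an unknown SNAP gate. Theorem 1 relies on unique factorization in $\mathbb Z[i]$. We have not treated the hexagonal lattice, lattices without such arithmetic structure, or photon loss.

## VII. Appendix

Appendix A discusses related work, and Appendices B–D prove the three theorems. We write $A\lesssim B$ for $A=O(B)$ and assume that $d$ is large.

### A. Related works

Ref. [3] studies the Fock coefficients of GKP states. Refs. [6,7] analyze their rotations by angles with rational tangent.

The relation between Taylor coefficients of theta functions and central Hecke $L$-values is known; see Rodriguez Villegas and Zagier [8]. Lemma 1 is an instance of it, which we prove to fix the normalization. First and second moments for angular families of this kind are evaluated in Refs. [9,10]. The unrestricted second moment in our setting gives only $s_F^{\rm Fock}\gtrsim d/\log d$, and it gives no upper bound.

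Equation (2) is a weighted central limit theorem of the type proved for other families by Fazzari [11] and by Bui, Evans, Lester and Pratt [12]. We follow their strategy of comparing the logarithm of an $L$-value with a sum over primes. The truncated exponentials come from Radziwiłł and Soundararajan [13]. We split the $L$-value into pieces and multiply each by a polynomial of a different length, so that the large sieve suffices.

Cottier and Chabaud [4] bound the single-mode coherent-state rank through singular values of Hankel matrices. Refs. [14,15] obtain bounds that are exponential in the number of modes. Inequality (3) is a closed-form single-mode bound. For example, Ref. [4] shows that the rank of a squeezed vacuum diverges as $F\to1$, while (3) gives rank at least $F\cosh(r)/4$ at squeezing $r$ and every fidelity. Interpolation by $\bar\partial$-estimates with singular weights is standard [16,17]. Our weight is built from the projector onto rescaled coherent states, which removes the need for separation.

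### B. Proof of Theorem 1

#### 1. Photon numbers as $L$-values

Put $c_{k,n}=\langle n|\bar k\rangle\in\mathbb R$ and $\lambda_n=\frac{\sqrt\pi}2(c_{0,n}^2+c_{1,n}^2)$. These vanish for odd $n$. For even $n$, Poisson summation gives

$$c_{k,n}=(-1)^{n/2}\big(c_{0,n}+(-1)^kc_{1,n}\big)/\sqrt2 .$$

So $(c_{0,n},c_{1,n})$ lies in an eigenspace of the Hadamard matrix determined by $n\bmod4$. Hence

$$P(n)=Z^{-1}\,\omega_{n\bmod4}\,e^{-2n/d}\lambda_n\qquad(n\text{ even}), \tag{4}$$

where $\omega_0,\omega_2\ge0$ depend only on $\gamma$ and sum to one, and $Z$ is the normalization.

Let $\Gamma_n$ be a Gamma random variable of shape $n+1$. Define

$$\mathcal A=\{a\in\mathbb Z[i]:\operatorname{Re}a\equiv1\ (\mathrm{mod}\ 4),\ \operatorname{Im}a\text{ even}\},\qquad \xi_n(a)=(\bar a/|a|)^{2n+1},$$

$$Q_n(t)=\Pr(\Gamma_n>t)=\frac1{n!}\int_t^\infty v^ne^{-v}dv=e^{-t}\sum_{j\le n}\frac{t^j}{j!}.$$

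**Lemma 1.** *For even $n$ and every $\kappa>0$,*

$$\lambda_n=\frac2\pi\sum_{a\in\mathcal A}\frac{\xi_n(a)}{|a|}\Big[Q_n\Big(\frac{\kappa\pi|a|^2}4\Big)+Q_n\Big(\frac{\pi|a|^2}{4\kappa}\Big)\Big].$$

The sum is the central value of the Hecke $L$-function $\sum_{a\in\mathcal A}\xi_n(a)|a|^{-2s}$.

*Proof.* Let $|z|<1$, $w=(1-z)/(1+z)$ and $\Theta(w)=\sum_{j\in\mathbb Z}e^{-\pi wj^2}$. Mehler's formula reads

$$\langle x|z^{\hat n}|x'\rangle=\frac{\exp[-w(x+x')^2/4-(x-x')^2/(4w)]}{\sqrt{\pi(1-z^2)}}.$$

Sum over both combs and use $\Theta(1/w)=\sqrt w\,\Theta(w)$. This gives

$$2\sum_n\lambda_nz^n=\frac{\Theta(w)\Theta(1/w)}{\sqrt{1-z^2}}=\frac{\Theta(w)^2}{1+z}.$$

Next use Jacobi's identity $\Theta(w)^2=\sum_{c\in\mathbb Z}\operatorname{sech}(\pi cw)$ and the expansion $\operatorname{sech}(\pi t)=\frac2\pi\sum_{m\in\mathbb Z}(-1)^m/(2m+1+2it)$. Write $a=2m+1+2ic$ and $\epsilon(a)=(-1)^m$, so that $\epsilon=\pm1$ on $\pm\mathcal A$. Then

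$$\sum_n\lambda_nz^n=\frac1\pi\sum_c\sum_m\frac{\epsilon(a)}{a+z\bar a}.$$

Both the inner and the outer series converge locally uniformly in $z$. For even $n$ it follows that $\pi\lambda_n=\sum_c\sum_m\epsilon(a)f_0(a)$, where

$$f_T(a)=\frac{\xi_n(a)}{|a|}\,Q_n(T\pi|a|^2/4).$$

Since $\epsilon(a+2)=-\epsilon(a)$, the inner sum is unchanged when $f_T(a)$ is replaced by $[2f_T(a)-f_T(a+2)-f_T(a-2)]/4$. This second difference is $O_n(|a|^{-3})$ uniformly in $T\ge0$. Dominated convergence gives $\pi\lambda_n=\lim_{T\to0}\sum_a\epsilon(a)f_T(a)$. For $T>0$,

$$\sum_a\epsilon(a)f_T(a)=\frac{(\pi/4)^{n+1}}{n!}\int_T^\infty t^n\vartheta(t)\,dt,\qquad \vartheta(t)=\sum_a\epsilon(a)\bar a^{2n+1}e^{-\pi t|a|^2/4}.$$

Write $a=2v$ with $v\in\frac12+\mathbb Z[i]$, so that $\epsilon(a)=-ie^{i\pi\operatorname{Re}v}$. The Fourier transform of $\bar v^je^{-\pi t|v|^2}$ is $(-i)^jt^{-j-1}\bar v^je^{-\pi|v|^2/t}$. Poisson summation therefore gives

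$$\vartheta(t)=(-1)^nt^{-2n-2}\vartheta(1/t).$$

For even $n$ this implies $\int_0^\kappa t^n\vartheta\,dt=\int_{1/\kappa}^\infty t^n\vartheta\,dt$. Hence $\pi\lambda_n=\sum_a\epsilon(a)[f_\kappa(a)+f_{1/\kappa}(a)]$. The terms $a$ and $-a$ contribute equally. ∎

#### 2. Phases attached to primes

In the rest of Appendix B, $p$ denotes a prime congruent to $1$ modulo $4$. We use Mertens' estimates

$$\sum_{p\le y}\frac1p=\frac12\log\log y+O(1),\qquad\sum_{p\le y}\frac{\log p}p\lesssim\log y.$$

The set $\mathcal A$ is closed under products and conjugation. It contains exactly one associate of each Gaussian integer of odd norm. Choose $\varpi_p\in\mathcal A$ of norm $p$. For a finitely supported integer sequence $k=(k_p)$, define

$$a_k=\prod_{k_p>0}\varpi_p^{k_p}\prod_{k_p<0}\bar\varpi_p^{-k_p},\qquad h(k)=|a_k|^2=\prod_pp^{|k_p|}.$$

Let $\chi$ be the nontrivial character modulo $4$. By unique factorization, every $a\in\mathcal A$ is uniquely $\chi(r)ra_k$ with $r$ odd and positive. There are $O(T)$ sequences with $h(k)\le T$.

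Set $X_p(n)=\xi_n(\varpi_p)$ and $X^k=\prod_pX_p^{k_p}$, so that $\xi_n(a_k)=X(n)^k$. A polynomial $R=\sum_kR_kX^k$ has *height at most $H$* if $R_k=0$ whenever $h(k)>H$. Heights are submultiplicative. We abbreviate $R(X(n))$ to $R(n)$.

We use two random models with independent $X_p$ on the unit circle:

- Under $\mathbb E_0$, each $X_p$ is uniform.
- Under $\mathbb E_1$, each $X_p$ has the Poisson-kernel density $\sum_{j\in\mathbb Z}p^{-|j|/2}X_p^j$. Thus $\mathbb E_1X^k=h(k)^{-1/2}$.

Finally, let $A(t)=\frac4\pi\sum_{1\le r\le t}\chi(r)/r$. Then $A(t)=0$ for $t<1$, and $A(t)=1+O(1/t)$ for all $t>0$. Averaging Lemma 1 over $\kappa=e^\zeta$ gives

$$\lambda_n=\mathbb E\sum_k\frac{X(n)^k}{\sqrt{h(k)}}\,A\Big(\sqrt{Y/h(k)}\Big),\qquad Y=\frac4\pi\Gamma_ne^\zeta. \tag{5}$$

Here $\zeta$ may be zero or an independent standard Gaussian.

**Lemma 2.** *For $\nu\in\{0,2\}$, every integer $J\ge1$ and every $k$, with $h=h(k)$,*

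$$\sum_{n\le J,\ n\equiv\nu\,(4)}\lambda_nX(n)^{-k}=\frac J{4\sqrt h}+O(h^2J^{2/3}).$$

*Proof.* Apply Lemma 1 with $\kappa=1$. For each $n$, the real multiples of $a_k$ contribute

$$h^{-1/2}\,\mathbb EA\Big(\sqrt{4\Gamma_n/(\pi h)}\Big)=h^{-1/2}+O\big((n+1)^{-1/2}\big).$$

Summing over $n$ gives the main term with error $O(\sqrt J)$.

For any other $a$, write $c=a\bar a_k=c_1+ic_2$. Then $c_1$ is odd and $c_2$ is even and nonzero. Therefore

$$m(c):=\min(|c_1|,|c_2|,|c_1+c_2|,|c_1-c_2|)\ge1.$$

When $n$ increases by $4$, the phase $\xi_n(a)X(n)^{-k}=\xi_n(c)$ is multiplied by $(\bar c/|c|)^8$. Moreover,

$$|1-(\bar c/|c|)^8|=8|c_1c_2(c_1^2-c_2^2)|/|c|^4\gtrsim m(c)/|c|.$$

Since $Q_n$ increases with $n$, partial summation bounds the total contribution of these $a$ by a constant times

$$\sqrt h\sum_c\frac{Q_J(\pi|c|^2/(4h))}{m(c)}.$$

We have $\sum_{|c|\le T}1/m(c)\lesssim T\log(2T)\lesssim T^{4/3}$ for $T\ge1$. So the last display is $O(\sqrt h\,\mathbb E(h\Gamma_J)^{2/3})=O(h^2J^{2/3})$. ∎

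Partial summation in (4) now gives $Z=d/8+O(d^{2/3})$ and

$$\mathbb E_{n\sim P}X(n)^k=\mathbb E_1X^k+O\big(h(k)^2d^{-1/3}\big). \tag{6}$$

The case $k=0$ of Lemma 2 also shows that $n/d$ converges under $P$ to an exponential variable of mean $1/2$.

#### 3. Mean-square estimates

Write $\|R\|_J^2=J^{-1}\sum|R(n)|^2$, where the sum is over even $n\in[J,2J)$ and $J\ge2$.

**Lemma 3.** *If $R$ has height at most $H$, then $\|R\|_J^2\lesssim(1+H/J)\,\mathbb E_0|R|^2$.*

*Proof.* The large sieve [18] states that

$$\sum_j\Big|\sum_kR_ke^{2\pi ijt_k}\Big|^2\le(N+\delta^{-1})\sum_k|R_k|^2,$$

where $j$ runs over $N$ consecutive integers and the $t_k$ are $\delta$-separated modulo one. With $n=2j$, our frequencies satisfy $e^{2\pi it_k}=(\bar a_k/|a_k|)^4$. For $k\ne k'$, both coordinates of $c=a_k\bar a_{k'}$ are nonzero. Hence

$$|1-(c/|c|)^4|=4|c_1c_2|/|c|^2\ge1/|c|\ge1/H.$$

So we may take $\delta\gtrsim1/H$. ∎

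**Lemma 4.** *Let $L_J=\sum_{h(k)\le J}h(k)^{-1/2}X^k$. Then $\|\lambda-L_J\|_J\lesssim1$.*

*Proof.* Use (5) with Gaussian $\zeta$, and put $\tau=\log(Y/J)$. The Gaussian density is $O(e^{-2|\zeta|})$. Uniformly for $n\in[J,2J)$, the density of $\tau$ is therefore at most a constant times

$$e^{-2|\tau|}\,\mathbb E\big[(\Gamma_n/J)^2+(J/\Gamma_n)^2\big]\lesssim e^{-2|\tau|}.$$

It follows that $|\lambda_n-L_J(n)|\lesssim\int e^{-2|\tau|}|R_\tau(n)|\,d\tau$, where

$$R_\tau=\sum_k\frac{X^k}{\sqrt{h(k)}}\Big[A\Big(\sqrt{Je^\tau/h(k)}\Big)-\mathbf 1_{h(k)\le J}\Big].$$

This polynomial has height at most $Je^{|\tau|}$. Since $A(\sqrt{Y/h})=\mathbf 1_{h\le Y}(1+O(\sqrt{h/Y}))$, we have $\mathbb E_0|R_\tau|^2\lesssim1+|\tau|$. Lemma 3 gives $\|R_\tau\|_J^2\lesssim e^{|\tau|}(1+|\tau|)$. Minkowski's inequality finishes the proof. ∎

Fix a smooth $\varphi\ge0$ supported in $[1/2,2]$, with $\sum_{i\in\mathbb Z}\varphi(t/2^i)=1$ for $t>0$. Define

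$$B_u=\sum_k\varphi\Big(\frac{\log(J/h(k))}u\Big)\frac{X^k}{\sqrt{h(k)}},\qquad V^{(y)}=\sum_{p\le y}\Big(\frac{X_p+\bar X_p}{\sqrt p}-\frac1p\Big).$$

The polynomial $B_u$ has height at most $Je^{-u/2}$.

**Lemma 5.** *For $u\ge4$ and $2\le y\le e^u$, we have $\mathbb E_0\big[|B_u|^2e^{-V^{(y)}}\big]\lesssim u/\log y$.*

*Proof.* Fourier inversion for $e^v\varphi(v)$ gives a fixed Schwartz function $g$ with

$$\varphi\big(\log(J/h)/u\big)=\int g(t)\,(h/J)^{(1+it)/u}\,dt.$$

Split $k=k'+k''$, where $k'$ is supported on $p\le y$ and $k''$ on $p>y$. Put $r_p=p^{-1/2+(1+it)/u}$, so that $|r_p|\le\min(p^{-1/4},ep^{-1/2})$. The sum over $k'$ converges absolutely to

$$E_t=\sum_{k'}h(k')^{-1/2+(1+it)/u}X^{k'}=\prod_{p\le y}\frac{1-r_p^2}{(1-r_pX_p)(1-r_p\bar X_p)}.$$

Only terms with $h(k'')\le J$ occur in $B_u$. Orthogonality in the variables with $p>y$, followed by Minkowski's inequality, gives

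$$\mathbb E_0\big[|B_u|^2e^{-V^{(y)}}\big]\le\Big(\int|g(t)|\,\big(\mathbb E_0[|E_t|^2e^{-V^{(y)}}]\big)^{1/2}dt\Big)^2\sum_{h(k'')\le J}\frac{(h(k'')/J)^{2/u}}{h(k'')}. \tag{7}$$

We first bound the integral. The logarithm of the factor at $p$ in $|E_t|^2e^{-V^{(y)}}$ is

$$(2\operatorname{Re}r_p-p^{-1/2})(X_p+\bar X_p)+\operatorname{Re}(r_p^2)(X_p^2+\bar X_p^2-2)+\frac1p+O(p^{-3/2}).$$

The mean of that factor is therefore

$$1+(2\operatorname{Re}r_p-p^{-1/2})^2-2\operatorname{Re}(r_p^2)+\frac1p+O(p^{-3/2})=1+O\Big(\frac{|\sqrt p\,r_p-1|}p+p^{-3/2}\Big).$$

Here $|\sqrt p\,r_p-1|\lesssim\min(1,(1+|t|)\log p/u)$. By Mertens' estimates, the product over $p\le y$ is $O((1+|t|)^C)$ for an absolute constant $C$. So the integral in (7) is $O(1)$.

For the sum, we use a standard bound [19, Theorem III.3.5]. If $f$ is multiplicative and takes values in $[0,2]$ on prime powers, then for $T\ge2$,

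$$\sum_{m\le T}f(m)\lesssim\frac T{\log T}\sum_{m\le T}\frac{f(m)}m.$$

Take $f(m)=\#\{k'':h(k'')=m\}$. For $T\ge y$, the right side is at most

$$\frac T{\log T}\prod_{y<p\le T}\Big(1+\frac2{p-1}\Big)\lesssim\frac T{\log y}.$$

No nonzero $k''$ has $h(k'')\le y$. Partial summation now bounds the sum in (7) by $1+O(u/\log y)$. ∎

#### 4. Regular levels

Let $K=\lceil\ell^2\rceil$. Let $i_0$ and $i_1$ be the least integers with $2^{i_0}\ge8K$ and $2^{i_1}\ge2\log d$. For $i_0\le i\le i_1$, set

$$y_i=\exp\big(2^i/(8K)\big),\qquad V_i=V^{(y_i)},\qquad V=V_{i_1}.$$

There are $O(\ell)$ indices. Also $y_{i_1}^K\le\sqrt d$ and $\log\log y_{i_1}=\ell+O(\log\ell)$.

Call an even $n\in[d/\ell,d\ell)$ *regular* if, for every $i$,

$$|V_i(n)|\le K/10\qquad\text{and}\qquad V_i(n)\le V(n)+\ell^{1/3}.$$

**Lemma 6.** *Under $P$, the level $n$ is regular with probability $1-o(1)$, and $(V(n)-\ell/2)/\sqrt\ell$ converges to a standard Gaussian.*

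*Proof.* Fixed powers of $V_i$ and of $V-V_i$, shifted by any constant of size $O(\ell)$, have height $d^{o(1)}$ and absolute coefficient sum $d^{o(1)}$. By (6), their means under $P$ and under $\mathbb E_1$ differ by $O(d^{-1/4})$.

Under $\mathbb E_1$, the summands of $V$ are independent. The summand at $p$ is $O(p^{-1/2})$, with mean $1/p$ and variance $2/p+O(p^{-2})$. So $V$ has mean $\ell/2+O(\log\ell)$ and variance $\ell+O(\log\ell)$, and each higher cumulant is bounded. The method of moments gives the Gaussian limit.

Under $\mathbb E_1$, the difference $V-V_i$ has mean $m_i=\frac{\log2}2(i_1-i)+O(1)$, with $m_i\ge0$. Its fourth central moment is $O((1+m_i)^2)$. Markov's inequality gives

$$\sum_iP\big(V_i>V+\ell^{1/3}\big)\lesssim\sum_i(m_i+\ell^{1/3})^{-2}\lesssim\ell^{-1/3}.$$

Each $V_i$ has second moment $O(\ell^2)$, so $\sum_iP(|V_i|>K/10)\lesssim1/\ell$. Finally, $d/\ell\le n<d\ell$ with probability $1-o(1)$, by the limit law of $n/d$. ∎

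**Lemma 7.** *Uniformly for $\Lambda\ge0$,*

$$\sum_{n\text{ regular},\ V(n)\le\Lambda}\lambda_n^2\lesssim d\,\ell^5e^{\Lambda+\ell^{1/3}},\qquad\#\{n\text{ regular}:V(n)\ge\Lambda\}\lesssim d\,\ell\,e^{-\Lambda}.$$

*Proof.* Cover $[d/\ell,d\ell)$ by dyadic blocks $[J,2J)$ with $d/\ell\le J<d\ell$. Their total length is $O(d\ell)$. Fix one block, and define

$$M_i^\pm=\sum_{j=0}^K\frac{(\pm V_i/2)^j}{j!}.$$

This polynomial has height at most $y_i^K=e^{2^i/8}$. At a regular $n$, the omitted Taylor tail is at most $\sum_{j>K}(e/20)^j\le\frac12e^{-K/20}$. Therefore

$$M_i^\pm(n)\ge\tfrac12e^{\pm V_i(n)/2}. \tag{8}$$

In the uniform model, Hoeffding's inequality gives $(\mathbb E_0|V_i|^q)^{1/q}\lesssim\sqrt{q\ell}+\ell$. Hence, for an absolute constant $C$,

$$\big(\mathbb E_0|M_i^\pm-e^{\pm V_i/2}|^4\big)^{1/4}\le\sum_{j>K}\big(C\sqrt{\ell/j}\big)^j\le2^{-K}. \tag{9}$$

For the first claim, let $G$ be the set of regular $n$ with $V(n)\le\Lambda$. Decompose

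$$L_J=B_*+\sum_{i=i_0}^{i_1}B_{2^i}.$$

The remainder $B_*$ has coefficients in $[0,h(k)^{-1/2}]$, supported on $Je^{-16K}\le h(k)\le J$. Lemma 3 gives $\|B_*\|_J^2\lesssim K$.

The product $B_{2^i}M_i^-$ has height at most $J$. By (8) and Lemma 3,

$$\|B_{2^i}\mathbf 1_G\|_J^2\lesssim e^{\Lambda+\ell^{1/3}}\,\mathbb E_0|B_{2^i}M_i^-|^2.$$

The coefficients of $B_{2^i}$ are nonnegative, and they are dominated by those of the product of the Poisson kernels over $p\le J$. So

$$\mathbb E_0|B_{2^i}|^4\le\prod_{p\le J}(1+O(1/p))=e^{O(\ell)}.$$

Lemma 5, the bound (9) and the Cauchy–Schwarz inequality now give

$$\mathbb E_0|B_{2^i}M_i^-|^2\lesssim K+e^{O(\ell)}4^{-K}\lesssim K.$$

Add the $O(\ell)$ pieces by the triangle inequality and use Lemma 4. This yields $\|\lambda\mathbf 1_G\|_J^2\lesssim\ell^4e^{\Lambda+\ell^{1/3}}$. Summing over blocks proves the first claim.

For the second claim, $\mathbb E_0e^{t(X_p+\bar X_p)}=\sum_jt^{2j}/(j!)^2\le e^{t^2}$, so $\mathbb E_0e^V\le1$. The polynomial $M_{i_1}^+$ has height at most $\sqrt d\le J$. Lemma 3 and (9) give $\|M_{i_1}^+\|_J\lesssim1$. By (8), the block contains $O(Je^{-\Lambda})$ regular levels with $V(n)\ge\Lambda$. ∎

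#### 5. Completion of the proof

Let $\Lambda(x)=\ell/2+x\sqrt\ell$, and fix $x\in\mathbb R$ and $\eta>0$. By (4), $P(n)\lesssim\lambda_n/d$. The two parts of Lemma 7 give

$$P\big(n\text{ regular},\ V(n)\le\Lambda(x),\ \lambda_n\ge e^{\Lambda(x+\eta)}\big)\lesssim\ell^5e^{\ell^{1/3}-\eta\sqrt\ell}\to0,$$

$$P\big(n\text{ regular},\ V(n)\ge\Lambda(x),\ \lambda_n\le e^{\Lambda(x-\eta)}\big)\lesssim\ell\,e^{-\eta\sqrt\ell}\to0.$$

Together with Lemma 6, these show that $(\log\lambda_n-\ell/2)/\sqrt\ell$ converges under $P$ to a standard Gaussian. On the support of $P$ we have $\log(dP(n))=\log\lambda_n-2n/d+O(1)$, and $n/d$ is bounded in probability. Since $d/S(x)=e^{\Lambda(-x)}$, Eq. (2) follows.

The set $H_x$ has at most $S(x)$ elements. Projecting $\psi_d$ onto these levels shows that $s_F^{\rm Fock}\le S(x)$ for large $d$ whenever $\Phi(x)>F$.

Conversely, a density matrix with at most $s^2$ nonzero entries satisfies $\sum_{m,n}|\rho_{mn}|\le s$, by the Cauchy–Schwarz inequality. Under this weaker condition, split $\psi_d=\psi'+\psi''$ into its parts on and off $H_x$. Then

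$$\langle\psi_d|\rho|\psi_d\rangle^{1/2}\le\|\psi'\|+\langle\psi''|\rho|\psi''\rangle^{1/2}\le\sqrt{P(H_x)}+\sqrt{s/S(x)}.$$

If $\Phi(x)<F$ and $s\le S(x-\eta)$, the right side is eventually less than $\sqrt F$. Since $\eta$ is arbitrary, the theorem follows. ∎

### C. Proof of Theorem 2

We use Hörmander's estimate [16] in the following form. Suppose $\Psi-|z|^2/2$ is subharmonic on $\mathbb C$ and $\int|b|^2e^{-\Psi}<\infty$. Then $\bar\partial v=b$ has a solution with

$$\int|v|^2e^{-\Psi}\le2\int|b|^2e^{-\Psi}.$$

All integrals in this proof are with respect to $d^2z/\pi$.

Let $\phi$ be a superposition of distinct coherent states $|\alpha_1\rangle,\dots,|\alpha_s\rangle$. Put $z_j=\bar\alpha_j$ and $\mu=\sup_\alpha|\langle\alpha|\psi\rangle|^2$. The Bargmann function $f(z)=e^{|z|^2/2}\langle\bar z|\psi\rangle$ is entire and satisfies $|f|^2e^{-|z|^2}\le\mu$.

It suffices to find an entire function $g$ with

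$$g(z_j)=f(z_j)\ \text{ for all }j,\qquad\int|g|^2e^{-|z|^2}\le4s\mu.$$

Indeed, $g$ then represents a vector of squared norm at most $4s\mu$ that has the same inner product with $\phi$ as $\psi$ does.

Let $\Pi$ project onto the span of the states $|\alpha_j/\sqrt2\rangle$. Set

$$q(z)=\langle\beta|\Pi|\beta\rangle,\qquad\beta=\bar z/\sqrt2.$$

This smooth function has four properties.

1. We have $0\le q\le1$, and $q=1$ exactly at the points $z_j$. In particular, $1-q=O(|z-z_j|^2)$ near $z_j$.
2. We have $\int q=2\operatorname{tr}\Pi=2s$.
3. The function $\log(1-q)+|z|^2/2$ is subharmonic. This is because $(1-q)e^{|z|^2/2}$ is a sum of squared moduli of entire functions, one for each vector in an orthonormal basis of $\ker\Pi$.
4. We have $|\bar\partial q|^2\le q(1-q)/2$. Differentiation gives $|\bar\partial q|^2=\frac12|\langle1|D(\beta)^\dagger\Pi|\beta\rangle|^2$. The unit vector $D(\beta)|1\rangle$ is orthogonal to $|\beta\rangle$, and the component of $\Pi|\beta\rangle$ orthogonal to $|\beta\rangle$ has squared norm $q-q^2$.

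Apply Hörmander's estimate with $\Psi=|z|^2+\log(1-q)$ and $b=f\,\bar\partial q$. This gives

$$\int\frac{|v|^2e^{-|z|^2}}{1-q}\le2\mu\int\frac{|\bar\partial q|^2}{1-q}\le2s\mu.$$

The function $g=qf-v$ is entire, so $v$ is continuous. By property 1, the finiteness of the left side forces $v(z_j)=0$. Hence $g(z_j)=f(z_j)$. Convexity gives $|g|^2\le q|f|^2+|v|^2/(1-q)$, and therefore

$$\int|g|^2e^{-|z|^2}\le2s\mu+2s\mu.$$

This proves (3).

For the GKP state, $e^{-\hat n/d}|\alpha\rangle$ is a coherent state multiplied by a factor of at most one. The overlap of a coherent state with either comb is bounded by a sum of equally spaced Gaussian values, so it is $O(1)$ uniformly. The unnormalized vector in (1) has squared norm $2Z/\sqrt\pi=\Theta(d)$. Thus $\mu\lesssim1/d$, and $s_F^{\rm coh}\gtrsim Fd$.

For the upper bound, the first $m=O_F(d)$ Fock levels carry weight greater than $F$. For $n<m$, the vector $\sum_{j=0}^{m-1}e^{-2\pi ijn/m}|te^{2\pi ij/m}\rangle$ tends to $|n\rangle$ after normalization as $t\to0^+$. So $m$ coherent states approximate any vector on these levels arbitrarily well, as is known [4]. ∎

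### D. Proof of Theorem 3

In parts (i) and (iii), let $\psi_\varepsilon\in\mathcal C_d$ be obtained by multiplying the Fock amplitudes of $\psi_d$ by independent uniform signs $\varepsilon_n$. For a unit vector $\phi$ and fixed $x$, write

$$t_n=\langle\phi|n\rangle\langle n|\psi_d\rangle,\qquad T=\sum_{n\notin H_x}\varepsilon_nt_n.$$

Then

$$|\langle\phi|\psi_\varepsilon\rangle|\le\sqrt{P(H_x)}+|T|,\qquad\sum_n|t_n|\le1,\qquad\sum_{n\notin H_x}|t_n|^2\le\frac1{S(x)}. \tag{10}$$

**Part (i).** Suppose the learner uses $N$ copies. A mixed output can be replaced by a random pure output $\phi$ with the same expected fidelity.

Let $m_n$ be the conditional mean of $\varepsilon_n$ given $\phi$ and all the other signs. Two states that differ only in $\varepsilon_n$ have overlap $1-2P(n)$. The trace distance between their $N$-fold tensor powers bounds the total variation distance between the outputs. Hence

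$$\mathbb Em_n^2\le\mathbb E|m_n|\le\sqrt{1-(1-2P(n))^{2N}}\le2\sqrt{NP(n)}.$$

For $n\notin H_x$, the quantity $t_n\overline{(T-\varepsilon_nt_n)}$ is determined by $\phi$ and the other signs, and its modulus is at most $|t_n|$. Expanding $|T|^2$ gives

$$\mathbb E|T|^2\le\frac1{S(x)}+\sum_{n\notin H_x}(\mathbb Em_n^2)^{1/2}(\mathbb E|t_n|^2)^{1/2}\le\frac1{S(x)}+\sqrt2\Big(\frac N{S(x)}\Big)^{1/4}.$$

The last step uses $\sum_n(P(n)\,\mathbb E|\langle\phi|n\rangle|^2)^{1/2}\le1$. If $N\le S(x-\eta)$ with $\eta>0$ fixed, then (10) and Theorem 1 bound the expected fidelity by $\Phi(x)+o(1)$.

For the upper bound, take $N=\lceil S(x+\eta)\rceil$ copies and project each onto the levels in $H_x$. With probability $1-o(1)$, the number $N'$ of successes satisfies $N'/|H_x|\to\infty$. Optimal pure-state estimation achieves expected fidelity $(N'+1)/(N'+|H_x|)$ with the projected state [20]. Its output lies in the same subspace, so the expected fidelity with the target is $\Phi(x)-o(1)$. The two bounds prove (i).

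**Part (ii).** Fix $x'$ with $x<x'<0$. The levels outside $H_{x'}$ have total weight tending to $1-\Phi(x')>1/2$, and each has weight at most $1/S(x')$. Choose levels $n_1,\dots,n_m$ among them with total weight $1/2+o(1)$.

We use the parametrization from necklace splitting [21]. A unit vector $v\in\mathbb R^{\mathcal N+1}$ cuts $[0,m]$ into consecutive intervals of lengths $mv_j^2$. Let $\sigma_v$ equal $\operatorname{sign}(v_j)$ on the $j$th interval. Set

$$\theta_{n_r}(v)=\frac\pi2\int_{r-1}^r\sigma_v(t)\,dt\qquad(1\le r\le m),$$

and set all other phases to zero. The map $v\mapsto\theta(v)$ is continuous and odd. All but at most $\mathcal N$ of the $m$ phases equal $\pm\pi/2$.

The $\mathcal N$ Wigner values define a continuous map from the unit sphere of $\mathbb R^{\mathcal N+1}$ to $\mathbb R^{\mathcal N}$. By the Borsuk–Ulam theorem, they agree at some pair $v$, $-v$. The two corresponding states have overlap

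$$\sum_nP(n)e^{2i\theta_n(v)}=1-2\sum_{r=1}^mP(n_r)+O\Big(\frac{\mathcal N}{S(x')}\Big)=o(1).$$

**Part (iii).** Fix $x$ with $\Phi(x)<F^3/32$. A fixed output $\widehat W$ is the Wigner function of a Hermitian operator with Hilbert–Schmidt norm at most one. This operator has at most $4/F^2$ eigenvalues above $F/2$.

If its expectation in $\psi_\varepsilon$ is at least $F$, then one of the corresponding eigenvectors $\phi$ satisfies $|\langle\phi|\psi_\varepsilon\rangle|^2\ge F^3/8$. By (10), this forces $|T|^2\ge F^3/32$ for large $d$. For each fixed $\phi$, Hoeffding's inequality applied to the real and imaginary parts bounds the probability of this event by $4e^{-F^3S(x)/128}$.

Once its internal randomness is fixed, the protocol has at most $(M+1)^{\mathcal N}$ possible outputs. A union bound gives

$$\frac23\le(M+1)^{\mathcal N}\,\frac{16}{F^2}\,e^{-F^3S(x)/128}.$$

Taking logarithms proves (iii). ∎
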